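# A Converse to the Stability Principle and the Existence of Atomic Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The atomic hypothesis holds that language model representations are sparse combinations of a fixed set of features. Peng, Kleinberg, and Garg showed that it predicts a *stability principle*: features of small sparse autoencoders persist in larger ones. We prove a converse, with no assumption on how the data is generated. If the prefixes of a sparse code are nearly optimal at their sizes, then the same activations reconstruct the data from a dictionary made of boundedly many nearly orthogonal families. The reverse implication also holds, so stability and atomicity are asymptotically equivalent. We then prove an existence theorem that does not start from any dictionary. Every bounded set of vectors either is uniformly approximated by an atomic dictionary or contains a long cascade of feature splits. A cascade makes every accurate sparse code unstable on some training distribution. In the absence of one, a single dictionary serves all training distributions, and its activations carry over to any model with nearly the same kernel. The constants are large, but they depend on neither the dimension nor the number of features.

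## 1. Introduction

Much of interpretability research treats a representation as a sparse sum of nearly orthogonal feature directions (Elhage et al., 2022). Whether such *atomic* features exist is disputed. Features of small sparse autoencoders (SAEs) often split in larger ones (Bricken et al., 2023), and it may be that the splitting never reaches fundamental units (Leask et al., 2025).

Peng et al. (2026a) proposed a way to test the question. They showed that, under an orthonormal atomic model, an optimal dictionary consists of the most prevalent atoms. Features should therefore be stable as dictionaries grow, and they observed such stability in two embedding models. Peng et al. (2026b) extended the recovery theorem to overcomplete and hierarchical dictionaries and added a uniqueness theorem.

All of these theorems assume that atoms exist. Dorrell (2026) derives conditions that optimal dictionaries satisfy on arbitrary data, but these do not decide whether the data has atoms. This leaves open what a successful stability test would establish. Representations with no atomic structure might pass it too.

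Here we show that stability, measured on activations as well as directions, forces atoms to exist. To our knowledge, this is the first converse of its kind.

### 1.1. Deriving the Theory from Its Prediction

We call a sparse code *stable* if its first $m$ features are nearly as good as the best dictionary of size $m$, across sizes $m$. We call it *atomic* if its dictionary is a union of a few nearly orthogonal families. Sections 2 and 3 make the following results precise.

**Stability.** For any data distribution, a stable code becomes atomic after a change of decoder directions alone (Theorem 2.1). Accurate atomic codes are stable under arbitrary dependence between features (Theorem 2.2). Any two accurate stable codes decompose a typical input in nearly the same way (Proposition 2.4).

**Existence.** If the features of a set of representations cannot split more than $k$ times in succession, then the set has an atomic code (Theorem 3.1). The hypothesis concerns only inner products among boundedly many inputs at a time. It assumes neither sparsity nor a dictionary.

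**Distribution invariance.** Suppose every training distribution has an accurate stable code, possibly a different one for each. Then one atomic code works for all of them (Corollary 3.3).

**Hierarchy and platonicity.** That code also represents the coarse features at every level of splitting. Any second model with nearly the same inner products, in any dimension, has an atomic code with identical activations (Theorem 3.1).

### 1.2. Overview of Proofs

An input that has not yet received all of its features has an unused slot. If its residual were correlated with some small set of directions, a slightly larger dictionary could use that slot to lower the loss. Stability limits how often this happens. To prove Theorem 2.1, we remove from each feature whatever much smaller dictionaries can explain, using an energy argument in the style of Frieze and Kannan (1999). What remains is nearly orthogonal, and the unused slots show that the removal does not harm reconstruction.

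For Theorem 3.1, we regress each feature on coarser ones with an $\ell_1$ penalty that falls geometrically with coarseness. The residuals are the atoms. If many residuals shared a direction, averaging their regressions would give a better regression at almost no extra penalty. We also use Ramsey's theorem and Maurey's sampling argument (Pisier, 1981).

The closest mathematical precedent is due to Chevalier and Hrushovski (2021). They show that a Hilbert space generated by a "scattered" type-definable set in a first-order theory is an orthogonal sum of "asymptotically free" pieces. We take from them the idea of looking for atoms among residuals modulo limit vectors, and our iterated splitting is modeled on the derivation of Szlenk (1968). Their theorem is qualitative and describes the generated space. Ours applies to arbitrary sets, needs its hypothesis at only one positive resolution, and bounds the sparsity of every point. Beke et al. (2026) obtain a related decomposition for matrices of bounded factorization norm with Boolean entries. We make no discreteness assumption.

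### 1.3. Discussion

**Contribution to the theory of representations.** Sparse superposition is usually a postulate. Our results derive it from a property of dictionary learning, and show that it can fail only if features split many times in succession.

**Contribution to the testing of SAEs.** Our measure of instability is, up to an additive constant, the Matryoshka objective of Bussmann et al. (2025) with doubling prefixes. The results identify the gap between this objective and the losses of separately optimized dictionaries as the quantity to measure.

**Limitations.** The constants are far too large to certify any present SAE. Our notion of stability is also stronger than matching a fraction of decoder directions, so we do not claim that existing experiments establish the hypothesis. Finally, our atoms reconstruct approximately and are nearly orthogonal within families. This differs from the postulate of Peng et al. (2026b), which asks for exact reconstruction and a lower restricted isometry bound.

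## 2. Deriving Atomic Features from Stability

Let $x$ be any random vector in $\mathbb{R}^d$ with $\|x\|\le 1$. Logarithms are base 2.

A *$k$-sparse code of size $m$* is a pair $(B,z)$. The dictionary $B=[b_1,\dots,b_m]$ has columns of norm at most 1, and the activation vector $z(x)\in[-1,1]^m$ has at most $k$ nonzero entries. A top-$k$ SAE with bounded activations has this form after subtracting its bias and rescaling $x$. Feature $i$ is *active* when $z_i(x)\neq0$. Its prevalence is $p_i=\Pr(z_i(x)\ne 0)$, so $\sum_i p_i\le k$. The loss is
$$\mathcal L(B,z)=\mathbb E\|x-Bz(x)\|^2,$$
and $\mathcal L^*(m)\le 1$ is its infimum over $k$-sparse codes of size $m$.

**Formalizing stability.** Consider a code of size $M=2^J$, padded with unused zero columns if necessary. The *level* of feature $i$ is $\ell(i)=\lceil\log i\rceil$. The reconstruction from the first $2^t$ features and its residual are
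$$\hat x_t=\sum_{\ell(i)\le t}z_i(x)b_i,\qquad r_t=x-\hat x_t .$$
The *instability* of the code is
$$R=\sum_{t=0}^{J}\Big(\mathbb E\|r_t\|^2-\mathcal L^*(2^t)\Big). \tag{1}$$

Every term is nonnegative. If the features of each optimal dictionary persist in the larger ones with the same activations, then listing them in order of appearance gives $R=0$. If the optimal reconstruction at size $2^t$ agrees with $\hat x_t$ only up to root mean square error $e_t$, then $R\le\sum_t(2e_t+e_t^2)$.

A robust definition has to involve activations. For any distribution, concatenating optimal dictionaries of sizes $1,2,4,\dots$ gives nested sets of directions that are optimal up to a factor of two in size.

**Formalizing atomicity.** Divide the features of a code $(A,z)$ into classes. Let $\eta_i$ be the largest absolute inner product between two different columns in the class of $i$, with $\eta_i=0$ for a singleton. The code is *$(D,\varepsilon)$-atomic* if some division into at most $D$ classes satisfies
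$$\sum_i |z_i(x)|\sqrt{\eta_i}\le\varepsilon\quad\text{for every }x. \tag{2}$$

For one class of unit vectors with coherence $\eta$, this is the usual requirement of small interference, $\sqrt\eta\,\|z\|_1\le\varepsilon$. Several classes allow each atom a bounded number of close neighbors (Lemma B.1). Some geometric condition is needed, since a fine net gives every distribution an accurate 1-sparse code.

### 2.1. Stable Codes Are Atomic

**Theorem 2.1** (Converse to the stability principle)**.** *For $k\ge1$ and $\varepsilon\in(0,1)$ there is $C=2^{O(k^9/\varepsilon^5)}$ with the following property. Let $(B,z)$ be a $k$-sparse code with instability $R$, for any distribution in any dimension. Then there is a dictionary $A$ of the same size such that $(A,z)$ is $(D,\varepsilon)$-atomic with*
$$\log D\le C\,(R+1),$$
*and, with probability at least $1-\varepsilon$,*
$$\|x-Az(x)\|\le\|x-Bz(x)\|+\varepsilon .$$

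The atoms fire on the same inputs, with the same strengths, as the stable features. Since $D$ does not depend on $M$, the result applies even when the data is spread over arbitrarily many rare features. We give the proof in Section A. It also covers the setting in which all codes, including those defining $\mathcal L^*$, must be nonnegative.

The decoder does have to change. Suppose features come in pairs that share a level and always have equal activations. Adding one common vector to the first member of every pair and subtracting it from the second leaves $R$ unchanged, but destroys near-orthogonality.

### 2.2. Atomic Codes Are Stable

**Theorem 2.2** (Stability of atomic codes)**.** *Let $(A,z)$ be a $k$-sparse $(D,\varepsilon)$-atomic code of size $2^J$, with $0<\varepsilon\le1$ and features in decreasing order of prevalence. Then*
$$R\le 4k^3\log\frac{6Dk^2}{\varepsilon^2}+(J+1)\big(\mathcal L(A,z)+12k\varepsilon\big).$$

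Both $R$ and $\log D$ have trivial bounds of order $\log M$: the 1-sparse code given by a fine net has $R\le J+1$, and every code is $(M,0)$-atomic. The two theorems show that one bound can be beaten exactly when the other can.

**Corollary 2.3** (Equivalence)**.** *Fix $k$, a sequence of distributions, and powers of two $M_n\to\infty$. The following are equivalent.*

1. *There are $k$-sparse codes of size $M_n$ with loss $o(1)$ and instability $o(\log M_n)$.*
2. *There are $k$-sparse codes of size $M_n$ with loss $o(1)$ that are $(M_n^{o(1)},o(1))$-atomic.*

### 2.3. What Stability Determines

Features of similar rank that always fire together can be mixed with one another, so individual atoms need not be unique. The successive partial reconstructions of an input are nearly unique.

**Proposition 2.4** (Agreement of stable codes)**.** *Let $(B,z)$ and $(B',z')$ be $k$-sparse codes of the same size with instabilities $R$ and $R'$, and let $\varepsilon\in(0,1)$. The expected number of levels $t$ at which*
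$$\|\hat x_t-\hat x'_t\|>\|x-Bz\|+\|x-B'z'\|+\varepsilon$$
*is at most $16k^2(R+R'+4)/\varepsilon^4$.*

One might hope to strengthen Corollary 2.3 to a single nearly orthogonal family. This is impossible, even with new activations and a larger sparsity.

**Proposition 2.5** (One class does not suffice)**.** *Let $\varepsilon_0=1/200$. There is a sequence of distributions that satisfies the conditions of Corollary 2.3 with $k=1$ and has the following property. For every $K$, only finitely many of them have a $K$-sparse $(1,\varepsilon_0)$-atomic code with loss at most $\varepsilon_0^2$.*

Section B proves Theorem 2.2 and these three statements.

## 3. Deriving Atomic Features from Finite Splitting

Theorem 2.1 starts from a sparse code for one distribution. We now start from only the set $X$ of a model's representations, an arbitrary subset of the unit ball of $\mathbb R^d$.

**Formalizing splitting.** Fix a resolution $\delta>0$ and an integer $N$. A vector $v$ *splits* into $v_1,\dots,v_N$ if it is their average and
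$$\|v_i-v\|\ge\delta\ \text{ for all } i,\qquad \sum_{i=1}^N\langle v_i-v,g\rangle^2\le3\|g\|^2\ \text{ for all } g. \tag{3}$$
The second condition says that the refinements go in many different directions, as when a topic splits into unrelated subtopics.

Let $X_0=X$, and let $X_{j+1}$ be the set of vectors that split into members of $X_j$. The members of $X_1,X_2,\dots$ are increasingly coarse features, and each is an average of representations. A member of $X_{k+1}$ is the root of a cascade of $k+1$ successive splits. Such a cascade can be recognized from the inner products among at most $N^{k+1}$ inputs.

### 3.1. The Existence of Atoms

**Theorem 3.1** (Atoms or a cascade)**.** *For $k\ge1$ and $\varepsilon\in(0,1)$ there are $K$ and $\delta$, with $K,\,1/\delta\le(2k/\varepsilon)^{2^{O(k)}}$, such that for every $N\ge\delta^{-2}$ there is $D=D(k,\varepsilon,N)$ with the following property. If $X_{k+1}$ is empty, then there is a $K$-sparse $(D,\varepsilon)$-atomic code $(A,z)$ with*
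$$\|v-Az(v)\|\le\varepsilon\quad\text{for every }v\in X_0\cup\dots\cup X_k .$$

*Moreover, suppose $x\mapsto x'$ maps $X$ into any $\mathbb R^{d'}$, with $|\langle x,y\rangle-\langle x',y'\rangle|\le\delta^2$ for all $x,y\in X$. Then there is a dictionary $A'$ in $\mathbb R^{d'}$ such that $(A',z)$ is $(D,\varepsilon)$-atomic and $\|x'-A'z(x)\|\le\varepsilon$ for every $x\in X$.*

The guarantee holds for every input, however rare. The sparsity does not depend on $N$, and for fixed $k$ it is polynomial in $1/\varepsilon$. The two models need not be related by a linear map. We give the proof in Section C.

### 3.2. Stability Across Training Distributions

A cascade is an obstruction that dictionary learning can detect.

**Proposition 3.2** (Cascades force instability)**.** *Let $k\ge1$, $0<\delta\le1$, and $\kappa=\delta^2/(16(k+2))$. Let $q$ be an integer with $2^q\ge12(k+1)^2/\kappa$, and let $N\ge2^{q2^{k+1}}$. If $X_{k+1}$ is nonempty, then there is a distribution on at most $2^{q2^{k+2}}$ points of $X$ under which every $k$-sparse code has loss at least $\kappa$ or instability at least $\kappa q$.*

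**Corollary 3.3** (One dictionary for all distributions)**.** *For $k\ge1$ and $\varepsilon\in(0,1)$ there are $K$ and $c>0$ such that for every $R_0$ there is $D$ with the following property. Suppose that, for every $n$, every distribution on $n$ points of $X$ has a $k$-sparse code with loss less than $c$ and instability at most $R_0+c\log n$. Then $X$ has a $K$-sparse $(D,\varepsilon)$-atomic code satisfying all the conclusions of Theorem 3.1.*

Section D proves both statements. In the other direction, suppose $X$ has a $k$-sparse $(D,\varepsilon')$-atomic code with pointwise error at most $\varepsilon'$, for small enough $\varepsilon'$. Applying Theorem 2.2 to the at most $kn$ atoms in use shows that $X$ satisfies the hypothesis of Corollary 3.3.

## 4. Conclusion

The stability principle was proposed as a consequence of the atomic hypothesis. We showed that a quantitative form of it is also sufficient, and that repeated splitting is the only obstruction to the existence of atoms. When stability holds on all training distributions, forms of distribution invariance, hierarchy, and platonicity follow. The main remaining question is quantitative: whether mild assumptions can reduce the constants to the scale of trained SAEs.

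## A. Proof of Theorem 2.1

We begin by showing that the residuals of a stable code are rarely correlated with a small set of directions.

**Lemma A.1.** *Let $0<\gamma\le1$. For $0\le t<J$, let $G_t$ be a set of at most $2^{t+1}$ vectors in the unit ball. Call level $t$ exposed for $x$ if $x$ has an active feature of level greater than $t$, and $|\langle r_t,g\rangle|>\gamma$ for some $g\in G_t$. The expected number of exposed levels is at most $(R+2)/\gamma^2$.*

*Proof.* Append $G_t$ to the first $2^t$ columns of $B$, giving at most $2^{t+2}$ columns. When $t$ is exposed, $\hat x_t$ uses at most $k-1$ features. We may therefore add $\pm\gamma g$, which lowers the squared error by at least $\gamma^2$. Hence
$$\gamma^2\Pr(t\text{ is exposed})\le\mathbb E\|r_t\|^2-\mathcal L^*(2^{t+2}).$$
By (1) and telescoping, the right side sums to at most $R+\mathcal L^*(1)+\mathcal L^*(2)\le R+2$. ∎

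In this section we use the lemma only with $|G_t|\le2^t$. If codes must be nonnegative, we append both $g$ and $-g$ and obtain the same bound.

**Notation.** For a finite set $G$, write $[G]=\{\sum_{g\in G} c_gg:\sum|c_g|\le1\}$, with $[\emptyset]=\{0\}$. A *scaffold* is an increasing sequence $(G_t)_{t\in\mathbb Z}$ of subsets of the unit ball with $|G_t|\le2^t$. In particular, $G_t$ is empty for $t<0$. The *mass* of a set $I$ of features is $\sum_{i\in I}p_i$. Set
$$\eta=\frac{\varepsilon^2}{4k^4},\qquad \theta=\frac\varepsilon4,\qquad T=\Big\lceil\frac{4k}{\theta\eta^2}\Big\rceil,\qquad \gamma=\eta2^{-T},$$
$$h=\Big\lceil\frac{R+2}{\theta\gamma^2}\Big\rceil,\qquad H=(k+1)h,\qquad W_0=(T+1)(H+1).$$

**Constructing the atoms.** We proceed in rounds. After $n$ rounds we have $W=W_0-n(H+1)$, $\Lambda=2^n$, a scaffold $G$, and decompositions
$$b_i=a_i+w_i,\qquad \|a_i\|\le1,\qquad w_i\in\Lambda[G_{\ell(i)-W}]. \tag{4}$$
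Note that $\|w_i\|\le2$. Initially $w_i=0$ and every $G_t$ is empty.

A *test* consists of a scaffold $G'$ and vectors $u_i\in\Lambda[G'_{\ell(i)-W+H}]$ with $\|u_i\|\le2$. It *catches* $i$ if $|\langle a_i,u_i\rangle|>\eta$.

Suppose some test catches a set of mass greater than $\theta$. For each caught $i$, subtract $\frac\eta4\operatorname{sgn}(\langle a_i,u_i\rangle)\,u_i$ from $a_i$ and add it to $w_i$. This lowers $\|a_i\|^2$ by at least $\eta^2/2-\eta^2/4=\eta^2/4$. Condition (4) then holds for round $n+1$ with the scaffold $(G_{t-1}\cup G'_{t-1})_t$.

The quantity $\sum_ip_i\|a_i\|^2$ starts at no more than $k$ and falls by more than $\theta\eta^2/4$ in each round. The process therefore stops within $T$ rounds. At that point $W>H$, $\Lambda\gamma\le\eta$, and every test catches mass at most $\theta$. We keep these final values and define two exceptional sets.

Let $I_1$ contain each $i$ for which some $j$ with $\ell(j)\le\ell(i)+H$ has $|\langle a_i,w_j\rangle|>\eta$. Taking $G'=G$ and $u_i=w_j$ gives a test that catches $I_1$. So $I_1$ has mass at most $\theta$.

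Let $I_2$ contain each $i$ for which at least $2^W$ indices $j<i$ have $|\langle a_i,a_j\rangle|>\eta$. Any such $i$ has $\ell(i)>W$. For each level $\ell$ with $W\le\ell\le J$, draw $2^{\ell-W}$ indices independently and uniformly from $\{1,\dots,2^\ell\}$. Let $G'_t$ consist of the vectors $a_j$ drawn at levels $\ell\le t+W-1$. Summing a geometric series shows that $G'$ is a scaffold.

For $i\in I_2$, each draw at level $\ell(i)$ gives some $j$ with $|\langle a_i,a_j\rangle|>\eta$ with probability at least $2^{W-\ell(i)}$. At least one draw does so with probability at least $1-1/e>1/2$. In that case $u_i=a_j\in G'_{\ell(i)-W+1}$ is allowed in a test. Some outcome therefore catches at least half the mass of $I_2$, so $I_2$ has mass at most $2\theta$.

**Near-orthogonality.** Let $A$ have column $a_i$ for $i\notin I_2$ and column $0$ for $i\in I_2$. Each column has absolute inner product above $\eta$ with fewer than $2^W$ earlier columns. Assigning columns to classes greedily gives $D=2^W$ classes with $\eta_i\le\eta$. Thus (2) holds, because $k\sqrt\eta\le\varepsilon$. Also
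$$\log D\le W_0\le2^{O(T)}(R+1),\qquad T=\lceil256k^9/\varepsilon^5\rceil.$$

**Reconstruction.** Apply Lemma A.1 to $G$ and $\gamma$. Call $x$ *good* if it has no active feature in $I_1\cup I_2$ and has fewer than $h$ exposed levels. By Markov's inequality and a union bound, $x$ is good with probability at least $1-4\theta=1-\varepsilon$. Fix a good $x$ with at least one active feature, since otherwise there is nothing to prove.

List its active features in order, and cut the list wherever consecutive levels differ by at least $h$. This gives at most $k$ blocks. Consider a block $\beta$ with lowest level $s$ and highest level $s'$, so that $s'-s<kh$. Write
$$\alpha=\sum_{i\in\beta}z_ia_i,\qquad y=\sum_{i\in\beta}z_iw_i\in k\Lambda[G_{s'-W}].$$
Let $r^-$ and $r^+=r^--\alpha-y$ be the residuals of $(B,z)$ just before and just after the block. No member of $\beta$ lies in $I_1$, so $|\langle\alpha,y\rangle|\le k^2\eta$.

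We claim that $|\langle r^-,y\rangle|\le k\eta$, and that $|\langle r^+,y\rangle|\le k\eta$ if $\beta$ is not the last block.

If $s'<W$, then $y=0$ and the claim is immediate. Otherwise $s-h>s'-H>s'-W\ge0$. The $h$ levels $t=s-h,\dots,s-1$ all have $r_t=r^-$, and at least one of them is not exposed. Since $x$ has an active feature above that level, $|\langle r^-,g\rangle|\le\gamma$ for all $g\in G_t\supseteq G_{s'-W}$. Hence $|\langle r^-,y\rangle|\le k\Lambda\gamma\le k\eta$. If $\beta$ is not last, the same argument applies to $r^+$ at the levels $t=s',\dots,s'+h-1$. This proves the claim.

It follows that every block satisfies
$$|\langle r^++y,y\rangle|=|\langle r^--\alpha,y\rangle|\le2k^2\eta .$$
For a block other than the last, this gives $\|y\|^2\le3k^2\eta$. For the last block, $r^+=x-Bz$ and
$$\|r^++y\|^2=\|r^+\|^2+2\langle r^++y,y\rangle-\|y\|^2\le\|x-Bz\|^2+4k^2\eta .$$
Finally, $x-Az$ equals $x-Bz$ plus the sum of the vectors $y$ over all blocks. The triangle inequality gives
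$$\|x-Az\|\le\|x-Bz\|+k\cdot2k\sqrt\eta=\|x-Bz\|+\varepsilon .\qquad∎$$

## B. Proofs of the Remaining Results in Section 2

**Lemma B.1.** *Suppose a family of vectors in the unit ball has pairwise absolute inner products at most $\eta$, where $\eta>0$. For any $b$ in the unit ball, fewer than $1/\eta$ members $a$ satisfy $|\langle a,b\rangle|>\sqrt{2\eta}$.*

*Proof.* Suppose $n\ge1$ members do. With suitable signs, $2\eta n^2<\|\sum\pm a\|^2\le n+\eta n^2$. ∎

**Proof of Theorem 2.2.** Replace each $\eta_i$ by $\max(\eta_i,\varepsilon^2/k^2)$. The sum in (2) is then at most $2\varepsilon$. Say that $a_i$ is *near* $b$ if $|\langle a_i,b\rangle|>\sqrt{2\eta_i}$. By Lemma B.1, at most $D'=Dk^2/\varepsilon^2$ atoms are near any vector in the unit ball.

Fix $t$ and any $k$-sparse code $(B',z')$ of size $2^t$. Let $E$ be the event that $x$ has an active atom of index above $2^t$ that is near a column of $B'$ or one of $a_1,\dots,a_{2^t}$. At most $2^{t+1}D'$ atoms qualify. Prevalences are decreasing, so
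$$\Pr(E)\le\pi_t:=\sum_{2^t<i\le3D'2^t}p_i .$$

Write $e=x-Az$, $u=Az-\hat x_t$, and $v=\hat x_t-B'z'$. Always $|\langle u,v\rangle|\le2k^2$. Outside $E$,
$$|\langle u,v\rangle|\le2k\sum_i|z_i|\sqrt{2\eta_i}\le6k\varepsilon.$$
Furthermore,
$$\|x-\hat x_t\|^2-\|x-B'z'\|^2=-2\langle e,v\rangle-\|v\|^2-2\langle u,v\rangle\le\|e\|^2+2|\langle u,v\rangle| .$$
So term $t$ of (1) is at most $\mathcal L(A,z)+12k\varepsilon+4k^2\pi_t$. Each index appears in at most $\log(6D')$ of the sums $\pi_t$. Hence $\sum_t\pi_t\le k\log(6D')$, which gives the result. ∎

**Proof of Corollary 2.3.** Given condition 1, apply Theorem 2.1 with $\varepsilon_n\to0$ so slowly that $C(R_n+1)=o(\log M_n)$. The new loss is at most $2\mathcal L(B,z)+2\varepsilon_n^2+\varepsilon_n(k+1)^2=o(1)$. Given condition 2, sort the features by prevalence, raise the atomicity parameter to at least $1/\log M_n$, and apply Theorem 2.2. ∎

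**Proof of Proposition 2.4.** Let $G_t$ consist of the first $2^t$ columns of both dictionaries, and let $\gamma=\varepsilon^2/(4k)$. By Lemma A.1, the expected number of levels exposed for either code is at most $(R+R'+4)/\gamma^2$.

Let $t$ be any other level, and put $v=r_t-r'_t=\hat x'_t-\hat x_t\in2k[G_t]$. Either $|\langle r_t,v\rangle|\le2k\gamma$, or no feature above level $t$ is active and $r_t=x-Bz$. The same holds for $r'_t$. With $\rho=\|x-Bz\|+\|x-B'z'\|$, we obtain $\|v\|^2\le\varepsilon^2+\rho\|v\|$. Hence $\|v\|\le\rho+\varepsilon$. ∎

**Proof of Proposition 2.5.** We use the graph covers of Arzhantseva et al. (2012). There are connected 25-regular graphs $\Gamma$ of arbitrarily large girth $g$ (Erdős and Sachs, 1963). Fix a vertex $o$. Let $\mathcal C$ be the family of edge sets $F$ whose boundary modulo 2 is $o+v(F)$ for some vertex $v(F)$. Join two members of $\mathcal C$ when they differ in one edge. The map $F\mapsto v(F)$ is a covering of $\Gamma$, so this graph is 25-regular with girth at least $g$.

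Choose unit vectors $\phi_0,\phi_1$ with inner product $1/2$, and set $x_F=\bigotimes_e \phi_{\mathbf 1[e\in F]}$. Then $\langle x_F,x_{F'}\rangle=2^{-|F\triangle F'|}$. Our distributions are uniform on these points, with $g\to\infty$.

If $1\le|F\triangle F'|<g$, then $F\triangle F'$ is a forest with at most two vertices of odd degree. It is therefore a path starting at $v(F)$. So for $r<g$, each $F$ has fewer than $25^{r+1}$ sets $F'$ with $|F\triangle F'|\le r$. The points can thus be divided into $25^{r+1}$ classes with inner products at most $2^{-r}$. Using the points themselves as atoms, and letting $r\to\infty$ slowly, gives condition 2 of Corollary 2.3 with $k=1$.

Now write $\varepsilon=\varepsilon_0$, and suppose $(A,z)$ is $K$-sparse and $(1,\varepsilon)$-atomic with loss at most $\varepsilon^2$. Define
$$S(x)=\{i:|\langle a_i,x\rangle|>\varepsilon^2/K\},\qquad y(x)=\sum_{i\in S(x)}z_i(x)a_i,\qquad u=Az-y.$$
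Then $|\langle x,u\rangle|\le\varepsilon^2$, and $|\langle y,u\rangle|\le\varepsilon^2$ by (2). Hence $\|u\|^2\le\|x-Az\|\|u\|+2\varepsilon^2$. It follows that $\|x-y\|\le2\|x-Az\|+\sqrt2\varepsilon$, so $\mathbb E\|x-y\|^2\le(4\varepsilon)^2$.

Put $f_i(x)=z_i(x)\|a_i\|\mathbf 1[i\in S(x)]$. By (2), $\langle f(x),f(x')\rangle$ is within $\varepsilon^2$ of $\langle y(x),y(x')\rangle$ for all $x,x'$. For a uniformly random adjacent pair $(x,x')$, this gives
$$\mathbb E\langle f(x),f(x')\rangle\ge\tfrac12-8\varepsilon-17\varepsilon^2>0.45,\qquad \mathbb E\|f(x)\|^2\le(1+4\varepsilon)^2+\varepsilon^2<1.05. \tag{5}$$

Fix $r$ with $\sqrt{2\cdot2^{-r}}\le\varepsilon^2/K$. By Lemma B.1, each $f_i$ is supported on at most $25^{r+1}2^r$ points. Once $g$ exceeds this number, the support induces a forest. Root the forest, and sum the inequality $2st\le5s^2+t^2/5$ over its edges, where $s$ is the value at the child and $t$ the value at the parent. The adjacency quadratic form of $f_i$ is then at most $10\sum_xf_i(x)^2$. Summing over $i$ gives
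$$\mathbb E\langle f(x),f(x')\rangle\le\tfrac{10}{25}\,\mathbb E\|f(x)\|^2,$$
which contradicts (5). ∎

## C. Proof of Theorem 3.1

Set
$$U=\lceil8(k+1)/\varepsilon\rceil,\qquad U_j=U^{6^j},\qquad\tau_j=U_j^{-4},\qquad\delta=\tfrac12\tau_k^{k+1},\qquad K=U_k^2 .$$
Each $X_j$ lies in the convex hull of $X$, and so in the unit ball. Let $Y_j$ be a maximal subset of $X_j$ with pairwise distances at least $3\delta$. It is finite.

Call a list $y_1,\dots,y_N$ in the unit ball *regular* if the numbers $\|y_i-y_l\|^2$, for $i\ne l$, all lie in one interval $[\rho,\rho+1/N]$ with $0\le\rho\le4$.

**Lemma C.1.** *Let $\bar y$ be the average of a regular list. Either $\bar y$ splits into $y_1,\dots,y_N$, or $\|y_i-\bar y\|\le\sqrt2\,\delta$ for all $i$.*

*Proof.* The matrix of squared distances is $\Delta=\rho(\mathbf 1\mathbf 1^\top-I)+E$, where the entries of $E$ lie in $[0,1/N]$. Let $P$ be the projection orthogonal to $\mathbf 1$. The Gram matrix of the vectors $y_i-\bar y$ is
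$$-\tfrac12P\Delta P=\tfrac12(\rho P-PEP).$$
Its operator norm is at most $5/2$, which gives the second condition in (3).

Also, $\|y_i-\bar y\|^2$ equals $\frac1N\sum_l\Delta_{il}$ minus a quantity independent of $i$. These values therefore differ by at most $1/N\le\delta^2$. If one is below $\delta^2$, all are below $2\delta^2$. ∎

The next lemma constructs the atoms.

**Lemma C.2.** *Let $0\le j\le k$ and $\tau=\tau_j$. Each $v\in Y_j$ can be written as $v=a(v)+w(v)$, with $\|a(v)\|\le1$, so that the following hold.*

1. *$w(v)$ is a linear combination of members of $X_{j+1},\dots,X_k$. The absolute coefficients sum to at most $\tau^{-k}$, and those on $X_l$ sum to at most $\tau^{-(l-j)}$.*
2. *$Y_j$ can be divided into $D_j=D_j(k,\varepsilon,N)$ classes such that $|\langle a(v),a(v')\rangle|\le3\sqrt\tau$ for distinct $v,v'$ in one class.*

*Proof.* An *expansion* is a finite list of terms $(c_s,l_s,y_s)$ with $c_s\in\mathbb R$, $j<l_s\le k$, and $y_s\in X_{l_s}$. Its *value* is $w=\sum_sc_sy_s$, and its *cost* is $\sum_s\tau^{l_s-j}|c_s|$. Its *score* for $v$ is $\|v-w\|^2$ plus its cost. Let $F(v)$ be the infimum of the score. The empty expansion has score at most 1.

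*Choosing short expansions.* Put $L=\tau^{-k}$ and $S=L^2/\tau$. We claim that each $v$ has an expansion with at most $S$ terms, all coefficients $\pm L/S$, and score at most $\min(1,F(v)+2\tau)$.

Start from an expansion with score at most $\min(1,F(v)+\tau)$. It has $\sum|c_s|\le L$. Make $S$ independent draws, each selecting term $s$ with probability $|c_s|/L$ and nothing otherwise. Give each selected term the coefficient $\operatorname{sgn}(c_s)L/S$. The expected value and expected cost are unchanged, and the value has variance at most $L^2/S=\tau$. So some outcome has score at most $F(v)+2\tau$. If that score exceeds 1, use the empty expansion instead.

Fix such an expansion for each $v\in Y_j$. Let $w(v)$ be its value, and let $a(v)=v-w(v)$. The score is at most 1, which gives $\|a(v)\|\le1$ and statement 1.

*Few residuals share a direction.* We show that there is $n_0=n_0(k,\varepsilon,N)$ such that, for every $g$ in the unit ball, fewer than $n_0$ members of $Y_j$ satisfy
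$$\langle a(v),g\rangle>3\sqrt\tau. \tag{6}$$
Statement 2 then follows by taking $g=\pm a(v)$ and coloring greedily with $2n_0$ classes.

The chosen expansions have at most $(2k+1)^S$ possible sequences $(c_s,l_s)_s$. Among vectors with the same sequence, color each pair by the squared distance between the two vectors and the squared distances between their corresponding terms $y_s$. Round each of these down to a multiple of $1/N$. This uses at most $(4N+1)^{S+1}$ colors.

By the pigeonhole principle and Ramsey's theorem, we can choose $n_0$ so that any $n_0$ members of $Y_j$ include $v_1,\dots,v_N$ with two properties. First, they share a sequence $(c_s,l_s)_s$, so that $w(v_i)=\sum_sc_sy_{i,s}$. Second, the list $(v_i)_i$ and each list $(y_{i,s})_i$ are regular. Suppose that all of these $v_i$ satisfy (6). Write $a_i=a(v_i)$, and let bars denote averages over $i$. Then $\|\bar a\|^2>9\tau$.

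The $v_i$ are at least $3\delta$ apart, so Lemma C.1 gives $\bar v\in X_{j+1}$. Call $s$ *moving* if $\bar y_s$ splits into $y_{1,s},\dots,y_{N,s}$. In that case $\bar y_s\in X_{l_s+1}$. Since $X_{k+1}$ is empty, we have $j+1\le k$, and $l_s+1\le k$ for every moving $s$. Therefore
$$w_i'=\bar v+\sum_{s\text{ moving}}c_sy_{i,s}-\sum_{s\text{ moving}}c_s\bar y_s$$
is the value of a valid expansion.

The term $\bar v$ costs $\tau$. The last sum costs at most $\tau$ times the old cost, which was at most 1. So the cost rises by at most $2\tau$. The new residual is
$$v_i-w_i'=a_i-\bar a+e_i,\qquad e_i=\sum_{s\text{ not moving}}c_s(y_{i,s}-\bar y_s).$$
Lemma C.1 gives $\|e_i\|\le2\delta L\le\tau$. Since $\frac1N\sum_i\|a_i-\bar a\|^2=\frac1N\sum_i\|a_i\|^2-\|\bar a\|^2\le1$, we obtain
$$\frac1N\sum_i\|v_i-w_i'\|^2\le\frac1N\sum_i\|a_i\|^2-\|\bar a\|^2+3\tau .$$
The average score thus falls by at least $\|\bar a\|^2-5\tau>4\tau$. But each old score was within $2\tau$ of the infimum, a contradiction. ∎

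**Expanding a point into atoms.** Let $v\in X_{j_0}$, and regard it as a single term at level $j_0$. Process the levels $j=j_0,\dots,k$ in order. Replace each term $cy$ at level $j$ by $c\,a(y^\circ)$ plus $c$ times the expansion of $w(y^\circ)$, where $y^\circ\in Y_j$ is within $3\delta$ of $y$. At the end only atoms remain.

Let $m_j$ be the sum of the absolute coefficients at level $j$ when it is processed. We claim that $m_j\le U_j/U$. This holds for $m_{j_0}=1$. For $l>j_0$, induction and the inequality $1+4n\le5\cdot6^{n-1}$ for $n\ge1$ give
$$m_l\le\sum_{j_0\le j<l}m_j\tau_j^{-(l-j)}\le\frac1U\sum_{j<l}U^{6^j(1+4(l-j))}\le\frac kU\,U^{5\cdot6^{l-1}}\le\frac{U_l}U .$$
The total error from the replacements is at most $3\delta\sum_jm_j\le3\delta U_k\varepsilon/8\le\varepsilon/8$.

**Making the expansion sparse.** For an atom $a$ from level $j$, put $\tilde a=(\varepsilon U_j/8)\,a$. In terms of the vectors $\tilde a$, the absolute coefficients of our expansion sum to at most $8(k+1)/(\varepsilon U)\le1$. Sample $K$ terms as in Lemma C.2, each contributing $\pm\tilde a/K$ or nothing. The variance is at most $(\varepsilon U_k/8)^2/K=(\varepsilon/8)^2$. So some outcome is within $\varepsilon/4$ of $v$.

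Let $A$ consist of $K$ copies of all the vectors $a(y)/2$, for $y\in Y_j$ and $0\le j\le k$. Give each copy and each level its own classes from Lemma C.2, so that $D=K\sum_jD_j$. Let the $n$th draw use the $n$th copy. A draw from level $j$ then has activation $\pm\varepsilon U_j/(4K)\in[-1,1]$. This defines a $K$-sparse vector $z(v)$.

Within a class from level $j$, the columns have absolute inner products at most $\sqrt{\tau_j}=U_j^{-2}$. Each draw therefore contributes at most $\varepsilon/(4K)$ to the sum in (2), and the code is $(D,\varepsilon)$-atomic.

**Transferring to a second model.** Each $a(y)$ is a linear combination of points of $X$ whose absolute coefficients sum to at most $1+\tau_k^{-k}\le2\tau_k^{-k}$. Fix one such combination, and define $a'(y)$ by replacing every $x$ in it with $x'$. Build $A'$ from these vectors as above.

If two combinations have absolute coefficient sums $\sigma_1$ and $\sigma_2$, this replacement changes their inner product by at most $\delta^2\sigma_1\sigma_2$. Inner products between the vectors $a(y)$ thus change by at most $\tau_k^2$. So the columns of $A'$ have norm at most 1. Within a class from level $j$, their absolute inner products are at most $(3\sqrt{\tau_j}+\tau_k^2)/4\le\sqrt{\tau_j}$, and (2) still holds.

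Finally, $x-Az(x)$ is a combination with absolute coefficient sum at most $1+(\varepsilon U_k/8)\cdot2\tau_k^{-k}\le U_k\tau_k^{-k}$. Hence
$$\|x'-A'z(x)\|^2\le(\varepsilon/4)^2+(U_k\tau_k/2)^2\le\varepsilon^2 .\qquad∎$$

## D. Proofs of Proposition 3.2 and Corollary 3.3

**Proof of Proposition 3.2.** Put $Q=2^q$, $n_l=Q^{2^l}$, and $m_j=n_1\cdots n_j$, with $m_0=1$. Then $n_{j+1}=Q^2m_j$.

Build a tree whose root lies in $X_{k+1}$. Each node at depth $l-1$ splits into $N$ members of $X_{k+1-l}$, and we keep $n_l\le N$ of them as its children. Let $v_0,\dots,v_{k+1}$ be a uniformly random path from the root, and let $x=v_{k+1}$. The support of $x$ has at most $m_{k+1}\le Q^{2^{k+2}}$ points.

By (3), $\mathbb E\langle v_l-v_{l-1},g\rangle^2\le3/n_l$ for every fixed unit vector $g$. Let $V$ be a fixed subspace of dimension at most $2Qm_j$, with orthogonal projection $P_V$. Then $\mathbb E\|P_V(v_l-v_{l-1})\|^2\le6/Q$ for each $l>j$. The triangle inequality gives
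$$\mathbb E\|P_V(x-v_j)\|^2\le6(k+1)^2/Q\le\kappa/2. \tag{7}$$

Suppose a $k$-sparse code $(B,z)$ of size $2^J$ has loss below $\kappa$ and instability below $\kappa q$. Set $\hat x_t=Bz$ for $t\ge J$. We claim that for each $0\le j\le k$ there is $t_j$ with $m_j\le2^{t_j}\le Qm_j$ and
$$\mathbb E\|x-\hat x_{t_j}\|^2\le\mathbb E\|x-v_j\|^2+\kappa. \tag{8}$$

If $\log(Qm_j)\ge J$, take $t_j=\log(Qm_j)$ and use the bound on the loss. Otherwise, one of the $q+1$ admissible levels contributes less than $\kappa$ to (1). Coding $x$ by the nearest node at depth $j$ shows that $\mathcal L^*(m_j)\le\mathbb E\|x-v_j\|^2$, and (8) follows.

Let $V$ be spanned by the nodes at depth $j$ and the columns of $B$ of level at most $t_j$. Then $f=v_j-\hat x_{t_j}$ lies in $V$, so
$$\|x-\hat x_{t_j}\|^2-\|x-v_j\|^2=\|f\|^2+2\langle P_V(x-v_j),f\rangle\ge\tfrac12\|f\|^2-2\|P_V(x-v_j)\|^2 .$$
By (7) and (8), $\mathbb E\|v_j-\hat x_{t_j}\|^2\le4\kappa$. Set $t_{k+1}=\infty$, so that $\mathbb E\|v_{k+1}-\hat x_{t_{k+1}}\|^2<\kappa$.

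These $k+2$ expectations sum to less than $4\kappa(k+2)=\delta^2/4$. On some path, therefore, $\|v_j-\hat x_{t_j}\|<\delta/2$ for every $j$. Consecutive nodes are at least $\delta$ apart, so $\hat x_{t_j}\ne\hat x_{t_{j+1}}$ for $j=0,\dots,k$. The levels $t_j$ are increasing, so this input has at least $k+1$ active features, a contradiction. ∎

**Proof of Corollary 3.3.** Take $K$ and $\delta$ from Theorem 3.1 and $\kappa$ from Proposition 3.2. Let $c=\kappa/2^{k+3}$. Choose $q>2R_0/\kappa$ large enough for Proposition 3.2, and then choose $N\ge\max(2^{q2^{k+1}},\delta^{-2})$.

By hypothesis, every distribution on at most $2^{q2^{k+2}}$ points of $X$ has a $k$-sparse code with loss below $\kappa$ and instability at most $R_0+\kappa q/2<\kappa q$. Proposition 3.2 shows that $X_{k+1}$ is empty, and Theorem 3.1 applies. ∎
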